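# Online Regression Competitive with Jumping Predictors: the Price of Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** KAARCh, the Aggregating Algorithm applied to regressors that change with time, predicts a weighted sum of the past outcomes, with weights computed from the signals. So do Ridge Regression, Kalman filters and the Widrow–Hoff rule. We ask how well any strategy of this kind can compete with a regressor that makes a single jump. For signals in the unit ball of $\mathbb R^n$, outcomes in $[-1,1]$ and a jump of length at most 1, the smallest possible square-loss regret over $T$ trials is $\frac1\pi\sqrt T\ln\min(n,\sqrt T)$, to within $20\sqrt T$. The answer is the same for any number of jumps of total length 1. It is attained by a new kernel, in which time is measured by matrices built from the signals. In infinite dimension the optimal regret is therefore asymptotic to $\frac1{2\pi}\sqrt T\ln T$, while the best tuning of KAARCh has regret of order $T^{2/3}$.

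## 1 Introduction

In online regression a learner is shown signals $\mathbf x_1,\mathbf x_2,\ldots$ one at a time and has to predict each outcome $y_t$ before seeing it. The learner's regret against an expert is the difference between their cumulative square losses. Vovk [1] used the Aggregating Algorithm to obtain small regret against all fixed linear regressors. The kernel version of his method, KAAR, appeared in [2].

Busuttil and Kalnishkan [3] enlarged the pool to experts $\theta=(\theta_1,\theta_2,\ldots)$ that predict $(\theta_1+\dots+\theta_t)'\mathbf x_t$ on trial $t$. They propose their algorithm, KAARCh, for two situations: all the increments $\theta_t$ are small, or only a few are nonzero. The first situation was studied further in [4] and [5]. In the second, the bound of [3, Corollary 2] is already of order $T$ for one jump of fixed length.

KAARCh has many free parameters, and its random-walk prior could be replaced by any other Gaussian prior. All the resulting strategies predict a linear function of the past outcomes. We call such strategies *outcome-linear*. Ridge Regression, the Widrow–Hoff rule, LASER [4] and the forecaster of [6] (with a fixed discount and zero hints) are further examples. How well can an outcome-linear strategy follow a single jump?

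This paper answers the question, including the leading constant, in every dimension $n$. When the signals, the outcomes and the jump are all bounded by 1, the optimal regret is
$$\frac1\pi\sqrt T\,\ln\min(n,\sqrt T)+O(\sqrt T)\ ,$$
uniformly in $n$. In Sect. 3 we construct an algorithm, KAAR with Jumps (KAARJ), and in Sect. 4 we prove that it achieves this regret against all experts with $\sum_t\|\theta_t\|\le1$. In Sect. 5 we prove the matching lower bound. It needs only one jump, and it also covers strategies that are quadratic in the outcomes and know all the signals in advance. We also show that in infinite dimension the best choice of parameters gives KAARCh a regret of order $T^{2/3}$.

The restriction on strategies matters, since gradient descent with projections [7, 8] has regret $O(\sqrt T)$ in every dimension. The closest earlier lower bound is due to Baby and Wang [9]. Building on [10], they show that linear forecasters of a noisy scalar sequence of bounded variation have regret at least $\sqrt T$, up to logarithmic factors. The closest upper bounds are in [11], [12] and [13], which reach $\sqrt T$ up to logarithmic factors by representing a changing predictor as a fixed vector in a larger space. In particular, [13] uses a kernel on the time axis with spectral density close to $1/|\omega|$. These results do not decide whether a logarithm is necessary, or how it depends on the dimension.

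We borrow the density $1/|\omega|$ from [13], but replace the waves $e^{-\mathrm i\omega t}$ by products of unitary matrices that depend on the signals. Such products, and the determinant argument in Lemma 2, come from the theory of Volterra operators [14]. Our lower bound rests on Menshov's discovery [15] that the partial sums of $T$ orthonormal functions can reach $\sqrt T\ln T$. The use of blocks of biased signs to realise this with $\pm1$ variables follows Narayanan [16]. To turn such signs into square-loss regret in low dimension, we feed their partial sums back into the outcomes.

## 2 Background

This section fixes the notation and quotes the bound on which our algorithm relies. Vectors are columns, a prime denotes transposition, and $\preceq$ is the positive semi-definite order. We allow $n=\infty$, in which case $\mathbb R^n$ means $l_2$.

### 2.1 Protocol and Loss

On each trial $t=1,\ldots,T$ a strategy $S$ receives $\mathbf x_t\in\mathbb R^n$ with $\|\mathbf x_t\|\le c$, outputs $\gamma_t\in\mathbb R$, and then receives $y_t\in[-Y,Y]$. Its loss is $\mathrm L_T(S)=\sum_{t=1}^T(y_t-\gamma_t)^2$.

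An *expert* $\theta=(\theta_1,\ldots,\theta_T)$, with $\theta_t\in\mathbb R^n$, predicts
$$f_t=(\theta_1+\dots+\theta_t)'\mathbf x_t$$
and has loss $\mathrm L_T(\theta)=\sum_t(y_t-f_t)^2$. Its *length* is $\sum_t\|\theta_t\|$. It is a *one-jump expert* if at most one $\theta_t$ is nonzero.

Kernel regression is included. For a kernel with $k(\mathbf x,\mathbf x)\le c^2$ and a separable reproducing kernel Hilbert space, replace each signal by its feature vector.

### 2.2 Outcome-Linear Strategies

A strategy is outcome-linear if $\gamma_t=\sum_{s<t}w_{t,s}y_s$, where the weights are arbitrary functions of $\mathbf x_1,\ldots,\mathbf x_t$. Given $T,n,Y,c$ and $d>0$, all known to the learner, let
$$R=\inf_S\,\sup\,\bigl(\mathrm L_T(S)-\mathrm L_T(\theta)\bigr)\ .$$
The infimum is over outcome-linear strategies. The supremum is over signals, outcomes and experts of length at most $d$.

Dividing signals by $c$, experts by $d$, and outcomes and predictions by $cd$ divides all losses by $(cd)^2$. Until Sect. 6 we therefore take $c=d=1$. We assume $T^{-1/2}\le Y\le T^{1/2}$ and put
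$$N=\max\bigl(1,\min(Y^2n,\,Y\sqrt T)\bigr)\ ,\qquad b=\sqrt N\ .\tag{1}$$
Note that $1\le b\le N\le Y\sqrt T$.

### 2.3 KAAR and KAARCh

Let $\Phi_t$ be a vector in a real Hilbert space $F$, determined by $\mathbf x_1,\ldots,\mathbf x_t$. Let $\mathbf K_t=(\langle\Phi_i,\Phi_j\rangle)_{i,j\le t}$, and let $\mathbf k_t$ be the last column of $\mathbf K_t$. KAAR makes the outcome-linear prediction
$$\gamma_t=(y_1,\ldots,y_{t-1},0)\,(\mathbf K_t+\mathbf I)^{-1}\mathbf k_t\ .\tag{2}$$
The following is the usual bound for KAAR, with regularisation parameter 1 and with the history $(\mathbf x_1,\ldots,\mathbf x_t)$ regarded as the signal.

**Theorem 1 ([2, Theorem 1]; see also [3, Theorem 2]).** *For every $u\in F$,*
$$\mathrm L_T(\mathrm{KAAR})\le\sum_{t=1}^T(y_t-\langle u,\Phi_t\rangle)^2+\|u\|^2+Y^2\ln\det(\mathbf I+\mathbf K_T)\ .$$

To estimate determinants we shall use the inequality
$$\ln\det(\mathbf I+\mathbf B+\mathbf C)\le\ln\det(\mathbf I+\mathbf B)+\operatorname{tr}\mathbf C\qquad(\mathbf B,\mathbf C\succeq0)\ .\tag{3}$$
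It follows from the concavity of $\ln\det$ and from $(\mathbf I+\mathbf B)^{-1}\preceq\mathbf I$.

KAARCh with parameters $a_1,\ldots,a_T>0$ is the strategy (2) with matrix entries $\beta_{\min(i,j)}\mathbf x_i'\mathbf x_j$, where $\beta_t=1/a_1+\dots+1/a_t$. By [3, Theorem 4] and (3), it satisfies, for every expert,
$$\mathrm L_T(\mathrm{KAARCh})\le\mathrm L_T(\theta)+\sum_{t=1}^Ta_t\|\theta_t\|^2+Y^2\sum_{t=1}^T\beta_t\ .\tag{4}$$

## 3 Algorithm

The algorithm is built around a decomposition of a jump. For $\tau\ge0$,
$$1=\bigl(1-e^{-\tau/b}\bigr)+\bigl(e^{-\tau/b}-e^{-\tau}\bigr)+e^{-\tau}\ .$$
The slow first part can be followed by a random-walk prior. The middle part has a Fourier transform of mass about $\frac1\pi\ln b$. The fast last part is brief enough to ignore. For all three costs to be small together, the time $\tau$ since the jump will run faster in the directions where signals arrive. From here on we use the lemmas in the appendix.

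### 3.1 A Matrix-Valued Clock

Put
$$r=\frac1{Y\sqrt T}\ ,\qquad\lambda=\frac{Y^2}{N}\ ,\qquad\eta=\frac{br}4\ ,\qquad\mathbf G_t=\mathbf I-\eta(\mathbf x_t\mathbf x_t'+\lambda\mathbf I)\ .$$
Then $\eta\le1/4$, $\eta\lambda=Y/(4b\sqrt T)\le1/4$ and $\eta\sqrt\lambda=1/(4\sqrt T)$. Hence $\frac12\mathbf I\preceq\mathbf G_t\preceq(1-\eta\lambda)\mathbf I$.

We take $\mathbf A_t=-\ln\mathbf G_t$ as the duration of trial $t$. Since $1-g\le-\ln g\le2(1-g)$ on $[\frac12,1]$,
$$\eta\lambda\mathbf I\preceq\mathbf A_t\preceq\frac{br}2(\mathbf x_t\mathbf x_t'+\lambda\mathbf I)\ .\tag{5}$$

For complex $\zeta$ define $\mathbf U_1(\zeta)=\mathbf I$ and
$$\mathbf U_t(\zeta)=e^{-\zeta\mathbf A_{t-1}}\cdots e^{-\zeta\mathbf A_1}\ ,\qquad\mathbf U_{t,s}(\zeta)=\mathbf U_t(\zeta)\mathbf U_s(\zeta)^{-1}\ .$$
These are entire functions of $\zeta$, and they are unitary on the imaginary axis. If $t\ge s$, then $\mathbf U_{t,s}=e^{-\zeta\mathbf A_{t-1}}\cdots e^{-\zeta\mathbf A_s}$ is a contraction for $\operatorname{Re}\zeta\ge0$. If $t<s$, then $\mathbf U_{t,s}=e^{\zeta\mathbf A_t}\cdots e^{\zeta\mathbf A_{s-1}}$ is a contraction for $\operatorname{Re}\zeta\le0$. Let
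$$\psi(\omega)=\frac1{2\pi}\left(\frac1{1/b-\mathrm i\omega}-\frac1{1-\mathrm i\omega}\right)\ ,\qquad m=\int_{\mathbb R}|\psi(\omega)|\,d\omega\ .$$
Lemma 1 gives $m\le(\ln b+2)/\pi$ and, applied entry by entry,
$$\int_{\mathbb R}\mathbf U_{t,s}(\mathrm i\omega)\,\psi(\omega)\,d\omega=\begin{cases}\mathbf U_{t,s}(1/b)-\mathbf U_{t,s}(1)&\text{if }t\ge s\ ,\\ \mathbf 0&\text{if }t<s\ .\end{cases}\tag{6}$$
This identity does not require the matrices $\mathbf A_t$ to commute.

### 3.2 KAARJ: Primal Form

Let $F_1$ be the real Hilbert space of square-integrable functions $u:\mathbb R\to\mathbb C^n$ with inner product $\operatorname{Re}\int u(\omega)^*v(\omega)|\psi(\omega)|\,d\omega$. When $b=1$ we have $\psi=0$ and $F_1=\{0\}$. Put
$$\Phi^{(1)}_t(\omega)=\sqrt r\;\mathbf U_t(\mathrm i\omega)^{-1}\mathbf x_t\ .$$
Let $F_2=(\mathbb R^n)^T$, and put
$$\mathbf Q_j=\frac{r^2}4(\mathbf x_j\mathbf x_j'+\lambda\mathbf I)\ ,\qquad\Phi^{(2)}_t=\bigl(\mathbf Q_1^{1/2}\mathbf x_t,\ldots,\mathbf Q_{t-1}^{1/2}\mathbf x_t,\mathbf 0,\ldots,\mathbf 0\bigr)\ .$$
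KAARJ is the strategy (2) with features $\Phi_t=(\Phi_t^{(1)},\Phi_t^{(2)})\in F_1\oplus F_2$. These depend only on $\mathbf x_1,\ldots,\mathbf x_t$, so KAARJ is outcome-linear.

### 3.3 KAARJ: Dual Form

The kernel matrix is $\mathbf K_T=\mathbf K^{(1)}+\mathbf K^{(2)}$, where
$$\mathbf K^{(1)}_{t,s}=r\operatorname{Re}\int_{\mathbb R}\mathbf x_t'\mathbf U_{t,s}(\mathrm i\omega)\mathbf x_s\,|\psi(\omega)|\,d\omega\ ,\qquad\mathbf K^{(2)}_{t,s}=\sum_{1\le j<\min(t,s)}\mathbf x_t'\mathbf Q_j\mathbf x_s\ .$$
Each factor of $\mathbf U_{t,s}$ has the form $\alpha_0\mathbf I+\alpha_1\mathbf x_j\mathbf x_j'$, with scalars that depend on the signal only through $\|\mathbf x_j\|^2$. Both matrices are therefore functions of the dot products of the signals, and KAARJ can be run with any bounded kernel.

## 4 Upper Bounds

We now bound the regret of KAARJ, and then that of KAARCh, against experts of length at most 1.

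### 4.1 KAARJ Loss Upper Bound

**Theorem 2.** *For all signals and outcomes, and every expert $\theta$ of length at most 1,*
$$\mathrm L_T(\mathrm{KAARJ})\le\mathrm L_T(\theta)+Y\sqrt T\left(\frac1\pi\ln N+20\right)\ .$$

*Proof.* Split the expert's prediction as $f_t=f_t^{(1)}+f_t^{(2)}+h_t$, where
$$\begin{aligned}f_t^{(1)}&=\sum_{s\le t}\mathbf x_t'\bigl(\mathbf U_{t,s}(1/b)-\mathbf U_{t,s}(1)\bigr)\theta_s\ ,\\ f_t^{(2)}&=\sum_{s\le t}\mathbf x_t'\bigl(\mathbf I-\mathbf U_{t,s}(1/b)\bigr)\theta_s\ ,\\ h_t&=\sum_{s\le t}\mathbf x_t'\mathbf U_{t,s}(1)\theta_s\ .\end{aligned}$$

*The middle part.* If $b=1$, take $u_1=0$. Otherwise let
$$u_1(\omega)=\frac1{\sqrt r}\,\frac{\psi(\omega)}{|\psi(\omega)|}\sum_{s=1}^T\mathbf U_s(\mathrm i\omega)^{-1}\theta_s\ .$$
By unitarity and (6), $\langle u_1,\Phi^{(1)}_t\rangle=f_t^{(1)}$. Unitarity also gives $\|u_1\|^2\le m/r$ and $\operatorname{tr}\mathbf K^{(1)}\le rmT$. Thus
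$$\|u_1\|^2+Y^2\operatorname{tr}\mathbf K^{(1)}\le2mY\sqrt T\le\frac{\ln N+4}\pi\,Y\sqrt T\ .\tag{7}$$

*The slow part.* Fix $s$. For $j\ge s$ put $\mathbf v_j=\mathbf U_{j,s}(1/b)\theta_s$ and
$$\mathbf d_j=\mathbf v_j-\mathbf v_{j+1}=(\mathbf I-e^{-\mathbf A_j/b})\mathbf v_j\ .$$
Put $\mathbf d_j=\mathbf 0$ for $j<s$. The inner product of $(\mathbf Q_j^{-1/2}\mathbf d_j)_{j\le T}$ with $\Phi_t^{(2)}$ is $\mathbf x_t'\sum_{j<t}\mathbf d_j$, which is the contribution of $\theta_s$ to $f_t^{(2)}$.

By (5), $\mathbf Q_j^{-1}\preceq\frac2r(\mathbf A_j/b)^{-1}$. For $\tau>0$ we have $2(1-e^{-\tau})^2/\tau\le1-e^{-2\tau}$, because $\tanh(\tau/2)\le\tau/2$. Consequently
$$\mathbf d_j'\mathbf Q_j^{-1}\mathbf d_j\le\frac1r\,\mathbf v_j'(\mathbf I-e^{-2\mathbf A_j/b})\mathbf v_j=\frac{\|\mathbf v_j\|^2-\|\mathbf v_{j+1}\|^2}r\ .$$
The sum over $j\ge s$ is at most $\|\theta_s\|^2/r$. Adding the vectors obtained for $s=1,\ldots,T$ and using the triangle inequality, we get $u_2\in F_2$ with $\langle u_2,\Phi_t^{(2)}\rangle=f_t^{(2)}$ and $\|u_2\|^2\le1/r$.

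We claim that $\ln\det(\mathbf I+\mathbf K^{(2)})\le\sqrt2\,rT$. If $n\lambda\le1$, then $\operatorname{tr}\mathbf Q_j\le r^2/2$, and the claim follows from Lemma 2 with $\mathbf Q_0=\mathbf 0$.

If $n\lambda>1$, then $N<Y^2n$, so (1) gives $N=Y\sqrt T$ and $\lambda=1/(rT)$. Split $\mathbf K^{(2)}$ according to the two terms of $\mathbf Q_j$. By Lemma 2, the terms $r^2\mathbf x_j\mathbf x_j'/4$ give a log-determinant of at most $rT$. The terms $r^2\lambda\mathbf I/4$ give a matrix of trace at most $r^2\lambda T^2/8=rT/8$. The claim now follows from (3). In both cases
$$\|u_2\|^2+Y^2\ln\det(\mathbf I+\mathbf K^{(2)})\le(1+\sqrt2)\,Y\sqrt T\ .\tag{8}$$

*The fast part.* Put $\theta_{T+1}=\mathbf 0$ and $\mathbf z_t=\sum_{s\le t}\mathbf U_{t,s}(1)\theta_s$. Then $h_t=\mathbf x_t'\mathbf z_t$, $\mathbf z_1=\theta_1$ and $\mathbf z_{t+1}=\mathbf G_t\mathbf z_t+\theta_{t+1}$. Hence
$$\sum_{t=1}^T\bigl(\|\mathbf z_t\|-\|\mathbf G_t\mathbf z_t\|\bigr)\le\sum_{t=1}^T\|\theta_t\|\le1\ .$$
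The $t$-th term on the left is at least $\eta\lambda\|\mathbf z_t\|$. It is also at least $\eta\sqrt\lambda\,|h_t|$, since $\eta\sqrt\lambda\,|h_t|\le\|\mathbf z_t\|$ and
$$\|\mathbf G_t\mathbf z_t\|^2\le\mathbf z_t'\mathbf G_t\mathbf z_t=\|\mathbf z_t\|^2-\eta\bigl(h_t^2+\lambda\|\mathbf z_t\|^2\bigr)\le\bigl(\|\mathbf z_t\|-\eta\sqrt\lambda\,|h_t|\bigr)^2\ .$$
We conclude that
$$\eta\lambda\sum_{t=1}^T\|\mathbf z_t\|\le1\ ,\qquad\sum_{t=1}^T|h_t|\le4\sqrt T\ .\tag{9}$$

Next let $\bar\theta_t=\theta_1+\dots+\theta_t$, $\mathbf w_t=\bar\theta_t-\mathbf z_t$ and $\mathbf E_t=\mathbf I-\mathbf G_t$. Then $\mathbf w_1=\mathbf 0$ and $\mathbf w_{t+1}=\mathbf w_t+\mathbf E_t\mathbf z_t$. Using $\mathbf E_t^2\preceq\mathbf E_t$ and $\|\bar\theta_t\|\le1$, we obtain
$$\|\mathbf w_{t+1}\|^2-\|\mathbf w_t\|^2\le2\bar\theta_t'\mathbf E_t\mathbf z_t-\mathbf z_t'\mathbf E_t\mathbf z_t\le\eta(2f_th_t-h_t^2)+2\eta\lambda\|\mathbf z_t\|\ .$$
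The left-hand sides have a nonnegative sum, so (9) gives $\sum_t(h_t^2-2f_th_t)\le2/\eta\le8Y\sqrt T$. Using (9) again,
$$\sum_{t=1}^T(y_t-f_t+h_t)^2-\mathrm L_T(\theta)=\sum_{t=1}^T\bigl(2y_th_t+h_t^2-2f_th_t\bigr)\le16Y\sqrt T\ .\tag{10}$$

Finally, apply Theorem 1 to $u=(u_1,u_2)$, for which $\langle u,\Phi_t\rangle=f_t-h_t$. By (3), the regret is at most the sum of the right-hand sides of (7), (8) and (10). Since $4/\pi+1+\sqrt2+16<20$, the theorem follows. ∎

### 4.2 KAARCh Loss Upper Bound

KAARCh has sublinear regret against a jump of fixed length, as can be seen by spreading the jump over many trials.

**Theorem 3.** *Let $Y=1$ and $a_1=\dots=a_T=T^{4/3}$. For every expert $\theta$ of length at most 1,*
$$\mathrm L_T(\mathrm{KAARCh})\le\mathrm L_T(\theta)+6T^{2/3}+4\ .$$

*Proof.* Let $w=\lceil T^{2/3}\rceil$ and $\tilde\theta_t=(\theta_{t-w+1}+\dots+\theta_t)/w$, where $\theta_s=\mathbf 0$ for $s\le0$. The expert $\tilde\theta$ has length at most 1 and $\|\tilde\theta_t\|\le1/w$, so $\sum_t\|\tilde\theta_t\|^2\le1/w$.

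The predictions of both experts lie in $[-1,1]$. Each $\theta_s$ contributes at most $\|\theta_s\|$ to their difference, and does so on at most $w$ trials. Hence $\mathrm L_T(\tilde\theta)\le\mathrm L_T(\theta)+4w$. When (4) is applied to $\tilde\theta$, each of its last two terms is at most $T^{2/3}$. ∎

## 5 Lower Bounds

Here we show that the leading term of Theorem 2 and the exponent in Theorem 3 cannot be improved.

### 5.1 Lower Bound for All Outcome-Linear Strategies

**Theorem 4.** *There is a fixed sequence of signals with the following property. Let $S$ be any strategy whose predictions on these signals are polynomials of degree at most 2 in the past outcomes. Then there are outcomes in $[-Y,Y]$ and a one-jump expert $\theta$ of length at most 1 such that*
$$\mathrm L_T(S)\ge\mathrm L_T(\theta)+Y\sqrt T\left(\frac1\pi\ln N-20\right)\ .$$

*Proof.* We draw the outcomes and the expert at random and bound the expected regret. The construction uses positive integers $p,\ell,B,M$ and a number $\delta\in(0,1]$ such that
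$$p\le n\ ,\quad\ell\mid B\ ,\quad M\ge\max(B,2)\ ,\quad pMB\le T\ ,\quad Y_0:=Y-4\delta\sqrt{\ell/p}\ge0\ .$$

*The signals.* The first $pMB$ trials form $B$ blocks. Each block consists of $M$ sweeps through the basis vectors $\mathbf e_1,\ldots,\mathbf e_p$. We write $t=(j,k,i)$ for the trial in block $j$ and sweep $k$ that has signal $\mathbf e_i$. On any remaining trials the signal and the outcome are zero, which cannot decrease the regret.

*The expert and the outcomes.* Let $\mathbf O$ be the $B\times B$ block diagonal matrix made of $B/\ell$ copies of the matrix $\mathbf O_\ell$ of Lemma 3. The copies divide $\{1,\ldots,B\}$ into *groups* of $\ell$ consecutive indices. The matrix $\mathbf O$ is orthogonal and its rows are permutations of one another.

Lemma 4 provides a number $\alpha\ge\sqrt{M-1}$, a uniformly distributed index $s\in\{1,\ldots,B\}$, and orthonormal signs $\xi_{j,k}$ with block sums $Z_j=\sum_k\xi_{j,k}$. Let $\sigma_1,\ldots,\sigma_p$ be uniform signs, independent of one another and of everything else.

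The expert jumps by $(\delta/\sqrt p)\sum_i\sigma_i\mathbf e_i$ on the first trial of block $s$. The outcome of trial $t=(j,k,i)$ is
$$y_t=\sigma_i\left(Y_0\,\xi_{j,k}+\frac\delta{\sqrt p}\,g_j\right)\ ,\qquad\text{where }g_j=\frac1{\alpha\sqrt B}\sum_{l<j}Z_l\ .$$

Given $s$, the mean of $g_j$ is $\sum_{l<j}\mathbf O_{l,s}$. This is a sum of at most $\ell$ nonzero entries of a unit vector, so its absolute value is at most $\sqrt\ell$. By Lemma 4, $g_j$ differs from this mean by at most $2\sqrt B/\alpha<3$. Hence $|g_j|\le4\sqrt\ell$ and $|y_t|\le Y$.

*The loss of the strategy.* The variables $\epsilon_t=\sigma_i\xi_{j,k}$ are orthonormal. Reversing all the $\sigma_i$ shows that any product of an odd number of the $\epsilon_t$ has mean zero. Therefore $\epsilon_t$ is orthogonal to every polynomial of degree at most 2 in $\epsilon_1,\ldots,\epsilon_{t-1}$.

Each $y_t$ equals $Y_0\epsilon_t$ plus a fixed linear combination of $\epsilon_1,\ldots,\epsilon_{t-1}$. So $y_t-\gamma_t-Y_0\epsilon_t$ is such a polynomial, and
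$$\mathbb E(y_t-\gamma_t)^2\ge Y_0^2\qquad(t\le pMB)\ .$$

*The loss of the expert.* Put $\Delta_j=\mathbb 1_{\{j\ge s\}}-g_j$. The expert loses $(Y_0\xi_{j,k}-\delta\Delta_j/\sqrt p)^2$ on trial $(j,k,i)$. The expected regret is thus at least
$$2\delta Y_0\sqrt p\,\sum_{j=1}^B\mathbb EZ_j\Delta_j-\delta^2M\sum_{j=1}^B\mathbb E\Delta_j^2\ .$$
The $Z_j$ are orthogonal, so $\mathbb EZ_jg_j=0$. Lemmas 3 and 4 then give
$$\sum_{j=1}^B\mathbb EZ_j\Delta_j=\frac\alpha{\sqrt B}\sum_{1\le s\le j\le B}\mathbf O_{j,s}\ge\sqrt{(M-1)B}\left(\frac{\ln\ell}\pi+\frac16\right)\ .$$

For the second sum, fix $j$. The columns of $\mathbf O_\ell$ sum to 1, so
$$\mathbb E(\Delta_j\mid s)=\mathbb 1_{\{j\ge s\}}-\sum_{l<j}\mathbf O_{l,s}$$
vanishes unless $s$ is in the group of $j$. As $s$ ranges over that group, these numbers form a 0–1 vector with $\ell$ entries minus a sum of distinct rows of $\mathbf O_\ell$. The norm of this vector is at most $2\sqrt\ell$. Also $\operatorname{Var}(\Delta_j\mid s)\le1/\alpha^2\le2/B$. Hence $\mathbb E\Delta_j^2\le6\ell/B$, and
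$$\mathbb E\bigl(\mathrm L_T(S)-\mathrm L_T(\theta)\bigr)\ge2\delta Y_0\sqrt{p(M-1)B}\left(\frac{\ln\ell}\pi+\frac16\right)-6\delta^2M\ell\ .\tag{11}$$

*The choice of parameters.* If $b<64$, the asserted regret is negative, and zero outcomes with the zero expert suffice. Let $b\ge64$. Then $N/Y^2=\min(n,\sqrt T/Y)\ge1$. Take
$$\delta=1\ ,\quad p=\lfloor N/Y^2\rfloor\ ,\quad\ell=\lfloor b\rfloor\ ,\quad\nu=\sqrt{T/p}\ ,\quad B=\ell\lfloor\nu/\ell\rfloor\ ,\quad M=\lfloor\nu^2/B\rfloor\ .$$
From $N/(2Y^2)\le p\le N/Y^2$ and $N\le Y\sqrt T$ we get $b\le\nu\le\sqrt2\,Y\sqrt T/b$. It follows that $\nu/2\le B\le\nu$, $B\le M\le2\nu$ and $pMB\le T$. Moreover,
$$p(M-1)B\ge T\left(1-\frac2b\right)\ ,\qquad Y_0\ge Y\left(1-\sqrt{\frac{32}b}\right)>0\ ,\qquad6M\ell\le12\nu b\le17\,Y\sqrt T\ .$$
Since $\frac1\pi\ln\ell+\frac16\ge\frac1\pi\ln b$, the right-hand side of (11) is at least
$$Y\sqrt T\left(\frac2\pi\left(1-\frac6{\sqrt b}\right)\ln b-17\right)\ge Y\sqrt T\left(\frac1\pi\ln N-20\right)\ ,$$
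where we used $(\ln b)/\sqrt b\le2/e$. Some realisation of the outcomes and the expert has regret at least equal to the expectation. ∎

### 5.2 KAARCh Loss Lower Bound

**Theorem 5.** *Let $Y=1$, $n=\infty$, $T\ge3$ and $H=\lfloor T/3\rfloor$. For any $a_1,\ldots,a_T>0$ there are signals, outcomes and a one-jump expert $\theta$ of length at most 1 such that*
$$\mathrm L_T(\mathrm{KAARCh})\ge\mathrm L_T(\theta)+\tfrac14\bigl\lfloor H^{2/3}/5\bigr\rfloor\ .$$

*Proof.* Put $q_t=1/a_t$. When every signal is $\mathbf e_1$, the kernel of KAARCh is the covariance of a Gaussian random walk with step variances $q_t$. The prediction (2) is the posterior mean of this walk at time $t$, given the observations $y_1,\ldots,y_{t-1},0$ in unit Gaussian noise. The scalar Kalman recursion gives
$$\gamma_t=(1-\kappa_t)\mu_{t-1}\ ,\qquad\mu_t=(1-\kappa_t)\mu_{t-1}+\kappa_ty_t\ ,\qquad\mu_0=0\ .$$
Here $\kappa_t=P_t/(1+P_t)$, and $P_t\ge q_t$ is the variance of the walk at time $t$ given the earlier observations. The $P_t$ do not depend on the outcomes, and $\prod_{t\le H}(1+P_t)=\det(\mathbf I+\mathbf K_H)$. Since $\kappa_t\le\ln(1+P_t)$, Lemma 2 in dimension one gives
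$$\sum_{t=1}^H\kappa_t\le2\sqrt{H\beta_H}\ .\tag{12}$$
We distinguish three cases.

Suppose first that $q_t>1$ for at least $H/2$ values of $t$. Take $\mathbf x_t=\mathbf e_1$ and $y_t=1$ throughout. The one-jump expert with $\theta_1=\mathbf e_1$ has no loss. For those values of $t$ we have $1-\gamma_t\ge\kappa_t\ge1/2$, so the regret is at least $H/8$.

Suppose next that there are fewer such values and that $\beta_H\ge H^{-1/3}$. Split the trials $H+1,\ldots,3H$ into $H$ consecutive pairs. Give the $i$-th pair the signal $\mathbf e_i$ and the outcomes $1,-1$. Let all other signals and outcomes be zero. On a pair $(t,t+1)$, formula (2) gives
$$\gamma_t=0\ ,\qquad\gamma_{t+1}=\frac{\beta_t}{1+2\beta_t+q_{t+1}(1+\beta_t)}\ ,$$
and the regret against the zero expert is at least $2\gamma_{t+1}$. At least $H/2$ pairs have $q_{t+1}\le1$. The total regret is therefore at least $H\beta_H/(2+3\beta_H)\ge H^{2/3}/5$.

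Suppose finally that $\beta_H<H^{-1/3}$. The first $H$ trials contain $\lceil4H^{1/3}\rceil$ disjoint intervals of $\lfloor H^{2/3}/5\rfloor$ trials each. By (12), the $\kappa_t$ sum to at most $1/2$ on one of them. Take $\mathbf x_t=\mathbf e_1$ throughout, with $y_t=0$ before that interval and $y_t=1$ from its start. A one-jump expert has no loss, while $\gamma_t\le\mu_{t-1}\le1/2$ on the whole interval. ∎

## 6 Discussion

Combining Theorems 2 and 4 and undoing the scaling of Sect. 2.2 answers the question posed in the introduction.

**Corollary 1.** *Let $\rho=Y/(cd)$, $T\ge\max(\rho^2,\rho^{-2})$ and $1\le n\le\infty$. Then*
$$\left|\,\frac R{Ycd\sqrt T}-\frac1\pi\ln\max\bigl(1,\min(\rho^2n,\,\rho\sqrt T)\bigr)\right|\le20\ .$$
*The same holds if only one-jump experts are admitted, and also if the learner may use predictions quadratic in the outcomes and sees all the signals in advance.*

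Thus, up to $O(Ycd\sqrt T)$, one jump is as hard for these strategies as any movement of the same total length.

When $n$ is small, the lower bound in Corollary 1 says nothing, but (11) still applies. In the scaled problem with $T\ge4$, take $p=\ell=1$, $M=B=\lfloor\sqrt T\rfloor$ and $\delta=\min(1,Y/100)$. This gives a regret of at least $\delta Y\lfloor\sqrt T\rfloor/7$, which leads to the following.

**Corollary 2.** *Fix $Y$, $c$ and $d$, and let $T\to\infty$. Then $R=\Theta\bigl(\sqrt T\ln(1+\min(n,T))\bigr)$ uniformly in $n$. If $n\ge\sqrt T$, then*
$$R=\frac{Ycd}{2\pi}\sqrt T\ln T+O(\sqrt T)\ .$$

For comparison, take $Y=c=d=1$ and $n=\infty$. By [8, Theorem 2], projected gradient descent with step $\eta$ has regret at most $7D^2/(4\eta)+PD/\eta+\eta G^2T/2$. Here $D$ is the diameter of the feasible set, $P$ is the path length of the comparator, and $G$ bounds the gradients. On the unit ball we may take $D=2$, $P=1$ and $G=4$. The three classes of strategies are therefore separated:

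| Class of strategies | Best worst-case regret | Source |
|---|---|---|
| KAARCh with any parameters | $\Theta(T^{2/3})$ | Theorems 3 and 5 |
| Outcome-linear | $\frac1{2\pi}\sqrt T\ln T+O(\sqrt T)$ | Corollary 2 |
| Unrestricted | $O(\sqrt T)$ | [8] |

In particular, no choice of kernel on time and signals removes the logarithm from the regret of KAAR.

The constant cannot be read off from the classical factorisation of the triangular all-ones matrix. That factorisation writes $\mathbb 1_{\{t\ge s\}}$ as a dot product of vectors of squared norm at most $\frac1\pi\ln T+O(1)$, which is optimal [17]. Substituting it into Theorem 1 and bounding the log-determinant by the trace gives $\frac2\pi\sqrt T\ln T$, four times the true value. The factorisation pays for time scales whose ratio is $T$. The clock of Sect. 3.1 reduces this ratio to $b=\min(\sqrt n,T^{1/4})$, and Theorem 4 shows that the remaining cost is unavoidable.

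KAARJ needs $T$, $Y$, $c$ and $d$ in advance and, like KAARCh, it stores all past examples. We have not tried to reduce its running time or the constant 20. The lower bound makes no claim about strategies that clip their predictions or tune their parameters on the outcomes, as these are not outcome-linear.

## Appendix

**Lemma 1.** *Let $b\ge1$, let $\psi$ be as in Sect. 3.1, and let $\varphi$ be an entire function. The integral $\int_{\mathbb R}\varphi(\mathrm i\omega)\psi(\omega)\,d\omega$ equals $\varphi(1/b)-\varphi(1)$ if $\varphi$ is bounded for $\operatorname{Re}\zeta\ge0$, and equals $0$ if $\varphi$ is bounded for $\operatorname{Re}\zeta\le0$. Moreover, $\int_{\mathbb R}|\psi|\le(\ln b+2)/\pi$.*

*Proof.* The integral is
$$\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}\varphi(\zeta)\left(\frac1{1/b-\zeta}-\frac1{1-\zeta}\right)d\zeta\ .$$
The bracket is $O(|\zeta|^{-2})$, so the contour may be closed in a half-plane where $\varphi$ is bounded. On the right it runs clockwise around poles with residues $-\varphi(1/b)$ and $\varphi(1)$. On the left there are no poles.

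For the last claim, note that
$$2\pi|\psi(\omega)|=\frac{1-1/b}{\sqrt{(\omega^2+b^{-2})(\omega^2+1)}}\le\min\bigl(b,|\omega|^{-1},\omega^{-2}\bigr)\ .$$
The integral of the right-hand side over $\mathbb R$ is $2(\ln b+2)$. ∎

**Lemma 2.** *Let $\mathbf Q_0,\ldots,\mathbf Q_{T-1}$ be positive semi-definite and of finite rank, and let $\mathbf C_{t,s}=\sum_{0\le j<\min(t,s)}\mathbf x_t'\mathbf Q_j\mathbf x_s$ for $1\le t,s\le T$. Then*
$$\ln\det(\mathbf I+\mathbf C)\le2\Bigl(\sum_t\|\mathbf x_t\|^2\Bigr)^{1/2}\Bigl(\sum_j\operatorname{tr}\mathbf Q_j\Bigr)^{1/2}\ .$$

*Proof.* Write $\mathbf Q_j$ as a finite sum $\sum_l\mathbf q_{j,l}\mathbf q_{j,l}'$. List the vectors $\mathbf q_{0,l}$, then $\mathbf x_1$, then the vectors $\mathbf q_{1,l}$, then $\mathbf x_2$, and so on. Let $\boldsymbol\Gamma$ be the Gram matrix of this list, and let $\mathbf V$ be the lower triangular matrix with $\mathbf V+\mathbf V'=\boldsymbol\Gamma$.

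Let $\mathbf W$ be the submatrix of $\mathbf V$ whose rows correspond to the $\mathbf x_t$ and whose columns correspond to the $\mathbf q_{j,l}$. Its entries are $\mathbf x_t'\mathbf q_{j,l}$ for $j<t$ and zero otherwise. Thus $\mathbf C=\mathbf W\mathbf W'$, and $\mathbf C$ is dominated by a principal submatrix of $\mathbf V\mathbf V'$. By eigenvalue interlacing and $\boldsymbol\Gamma\succeq0$,
$$\det(\mathbf I+\mathbf C)\le\det(\mathbf I+\mathbf V\mathbf V')\le\det\bigl((\mathbf I+\mathbf V)(\mathbf I+\mathbf V)'\bigr)=\prod_i\left(1+\frac{\boldsymbol\Gamma_{i,i}}2\right)^2\le e^{\operatorname{tr}\boldsymbol\Gamma}\ .$$
Here $\operatorname{tr}\boldsymbol\Gamma=\sum_t\|\mathbf x_t\|^2+\sum_j\operatorname{tr}\mathbf Q_j$. Replacing $\mathbf x_t$ by $\tau\mathbf x_t$ and $\mathbf Q_j$ by $\mathbf Q_j/\tau^2$ leaves $\mathbf C$ unchanged. Taking the infimum over $\tau>0$ proves the lemma. ∎

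**Lemma 3.** *For every $\ell\ge1$ there is a real orthogonal circulant $\ell\times\ell$ matrix $\mathbf O_\ell$ whose columns sum to 1 and which satisfies*
$$\frac1\ell\sum_{1\le s\le j\le\ell}(\mathbf O_\ell)_{j,s}\ge\frac{\ln\ell}\pi+\frac16\ .$$

*Proof.* Let $\zeta$ range over the $\ell$-th roots of unity. Put $o(1)=1$, put $o(\zeta)=(1-\zeta)/|1-\zeta|$ for $\zeta\ne1$, and define
$$(\mathbf O_\ell)_{j,s}=\frac1\ell\sum_\zeta o(\zeta)\,\zeta^{j-s}\ .$$
This circulant is real because $o(\bar\zeta)=\overline{o(\zeta)}$. It is orthogonal because its eigenvalues $o(\zeta)$ have modulus 1. Its columns sum to $o(1)=1$.

For $\zeta\ne1$ we have $\sum_{u=0}^{\ell-1}(\ell-u)\zeta^u=\ell/(1-\zeta)$. Therefore
$$\sum_{s\le j}(\mathbf O_\ell)_{j,s}=\frac{\ell+1}2+\sum_{k=1}^{\ell-1}\frac1{2\sin(\pi k/\ell)}\ .$$
The $k$-th term of the last sum is at least
$$\frac\ell{2\pi\min(k,\ell-k)}\ge\frac\ell{2\pi}\left(\frac1k+\frac1{\ell-k}-\frac2\ell\right)\ ,$$
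so that sum is at least $\ell(\ln\ell-1)/\pi$. It remains to note that $\frac12-\frac1\pi>\frac16$. ∎

**Lemma 4.** *Let $\mathbf O$ be an orthogonal $B\times B$ matrix whose rows are permutations of one another, let $M\ge\max(B,2)$, and let $s$ be uniform on $\{1,\ldots,B\}$. There are a number $\alpha\in[\sqrt{M-1},\sqrt M]$ and orthonormal $\pm1$-valued random variables $\xi_{j,k}$, for $j\le B$ and $k\le M$, with the following property. Given $s$, the sums $Z_j=\sum_k\xi_{j,k}$ are independent, have means $\alpha\sqrt B\,\mathbf O_{j,s}$ and variances at most 1, and differ from their means by at most 2.*

*Proof.* For $0\le\alpha\le\sqrt M$, the numbers $\alpha\sqrt B\,\mathbf O_{j,s}$ lie in $[-M,M]$. Given $s$, round each of them independently and without bias to an adjacent point $Z_j$ of $\{-M,-M+2,\ldots,M\}$. This gives the stated conditional properties. For $j\ne l$ it also gives $\mathbb EZ_jZ_l=\alpha^2(\mathbf O\mathbf O')_{j,l}=0$.

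The value $\mathbb EZ_j^2$ does not depend on $j$, is continuous in $\alpha$, and lies in $[\alpha^2,\alpha^2+1]$. We can therefore choose $\alpha\in[\sqrt{M-1},\sqrt M]$ so that $\mathbb EZ_j^2=M$ for all $j$.

Given $s$ and all the $Z_j$, draw $(\xi_{j,1},\ldots,\xi_{j,M})$ uniformly among the sign vectors with sum $Z_j$, independently for different $j$. The product of two signs from different blocks $j$ and $l$ has mean $\mathbb EZ_jZ_l/M^2=0$. The product of two different signs from block $j$ has mean $(\mathbb EZ_j^2-M)/(M(M-1))=0$. ∎
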